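\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{bussproofs}
\usepackage{tikz}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\newcommand{\Stone}{\mathit{Stone}}
\newcommand{\negp}{\overline p}
\newcommand{\negr}{\overline r}

\title{A Smaller Stone in Pool}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Buss and Ko{\l}odziejczyk showed that the Stone tautologies on $N$
vertices with $m\ge N$ stones have pool refutations of size $O(Nm^3)$,
and refutations of size $O(N^3m^4)$ in regular tree-like resolution
with input lemmas (regRTI). We obtain both results from one short,
explicit construction. It gives regRTI refutations of size $O(Nm^3)$,
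which for $N>1$ is optimal up to a constant factor.
\end{abstract}

\begin{flushright}
{\it Taking Three as the subject to reason about ---
A convenient number to state}\\
{\sl Fit the Fifth, The Hunting of the Snark}\\
Lewis Carroll
\end{flushright}

\section{Introduction}\label{sec:intro}

DPLL search with clause learning underlies most practical
satisfiability solvers. With restarts and suitably chosen decisions,
it polynomially simulates resolution~\cite{PD}. Pool
resolution~\cite{VG} and regular resolution trees with input
lemmas~\cite{BHJ} were introduced to study what the search can do
without restarts. Both systems simulate regular resolution, so any
formulas separating them from resolution must be easy for resolution
and hard for regular resolution.

Alekhnovich, Johannsen, Pitassi and Urquhart~\cite{AJPU} and
Urquhart~\cite{Urq} found three families of this kind. Bonet, Buss and
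Johannsen~\cite{BBJ} gave short regRTI refutations for two of them.
The third, the Stone tautologies of~\cite{AJPU}, was dealt with by
Buss and Ko{\l}odziejczyk~\cite{BK}. They first constructed pool
refutations of size $O(Nm^3)$ and then, by a separate and much longer
argument, regRTI refutations of size $O(N^3m^4)$. The lower bound for
regular resolution has since been simplified by Vinyals, Elffers,
Johannsen and Nordstr\"om~\cite{VEJN}, and a new candidate for
separating pool resolution from resolution has been proposed by Buss
and Thapen~\cite{BT}. We know of no earlier simplification of the
upper bounds of~\cite{BK}.

This paper gives one construction that proves both upper bounds, and
lowers the second to match the first. We begin with the definitions,
which agree with those of~\cite{BK}, and then state the result and
compare the proofs.

A \emph{clause} is a set of literals, read as a disjunction. We write
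$\lor$ for the union of clauses, and $[m]$ for $\{1,\ldots,m\}$.

\begin{defi}\label{def:stone}
Let $G$ be a directed acyclic graph on $[N]$ in which every edge leads
from a larger vertex to a smaller one and $1$ is the only sink.
Suppose that the vertices $1,\ldots,n$ have two predecessors each, and
that $n+1,\ldots,N$ are sources. Let $m\ge N$. For $i\in[N]$ and
$j\in[m]$, the variable $p_{i,j}$ says that stone~$j$ lies on
vertex~$i$, and $r_j$ says that stone~$j$ is red. Put
\[
L_{i,j} ~=~ \negp_{i,j}\lor r_j .
\]
The set $\Stone(G,m)$ consists of the following \emph{Stone clauses}:
\begin{itemize}
\item the \emph{vertex clauses} $p_{i,1}\lor\cdots\lor p_{i,m}$, for
$i\in[N]$;
\item the \emph{source clauses} $L_{i,j}$, for $i>n$ and $j\in[m]$;
\item the \emph{sink clauses} $\negp_{1,j}\lor\negr_j$, for $j\in[m]$;
\item the \emph{induction clauses}
\begin{equation}\label{eq:ind}
\negp_{a,k}\lor\negr_k\lor\negp_{b,\ell}\lor\negr_\ell\lor L_{i,j},
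\end{equation}
for $i\le n$ with predecessors $a<b$, and $j,k,\ell\in[m]$ with
$j\notin\{k,\ell\}$.
\end{itemize}
\end{defi}

These clauses are unsatisfiable. By downward induction on~$i$ they
imply every $L_{i,j}$, so the sink carries a red stone, which the sink
clauses forbid.

\begin{defi}
The \emph{resolution rule} infers $A\lor B$ from $A\lor x$ and
$B\lor\overline x$, where the variable~$x$ occurs in neither $A$
nor~$B$. The inference is said to \emph{resolve on}~$x$.
A \emph{derivation} is an ordered binary tree labeled with clauses, in
which each internal node follows from its two children by the
resolution rule. Its \emph{conclusion} is the clause at the root, and
its \emph{size} is the number of nodes. It is \emph{regular} if no
path from the root to a leaf resolves twice on the same variable.
A node is \emph{input-derived} if every inference in the subtree
rooted at that node has a leaf as one of its hypotheses.
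\end{defi}

\begin{defi}[\cite{BHJ}]
A \emph{regRTI refutation} of a set of clauses~$\Gamma$ is a regular
derivation of the empty clause in which every leaf is labeled either
with a member of~$\Gamma$ or with an \emph{input lemma}, that is, the
label of an input-derived node that comes earlier in postorder.
(Postorder lists the left subtree, then the right subtree, then the
root.)
\end{defi}

The systems \emph{regWRTL} and \emph{pool resolution} of~\cite{BK} are
more liberal in two ways. Any earlier clause may be used as a lemma,
and certain degenerate inferences are allowed, in which the variable
resolved on is missing from a hypothesis. We need only the fact that a
regRTI refutation is also a refutation in both of these systems.

\begin{thm}\label{thm:main}
For all $G$ and $m$ as in Definition~\ref{def:stone}, there is a
regRTI refutation of $\Stone(G,m)$ of size $O(Nm^3)$.
\end{thm}

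\begin{cor}
For the same $G$ and $m$, there are regWRTL and pool refutations of
$\Stone(G,m)$ of size $O(Nm^3)$.
\end{cor}

As in~\cite{BK}, the simulation of \cite[Section~5]{BHJ} turns these
regRTI refutations into polynomially long runs of DPLL with clause
learning and no restarts, provided that the search is allowed to
continue past a conflict.

Several of our ingredients are due to Buss and Ko{\l}odziejczyk.
From \cite[Section~2]{BK} we take the choice of the clauses $L_{i,j}$
as lemmas, their three-step derivation, the use of side
literals~$\negr_k$, and the observation that deriving $L_{i,j}$ three
times makes it an input lemma. From the pool refutation of
\cite[Section~3]{BK} we take the idea of a main branch that puts the
same stone on every vertex, and Lemma~\ref{lem:close} below extends
their way of closing off the side branches. Everything that we use is
proved here.

That pool refutation derives each lemma only once, and it needs
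degenerate inferences. To get a regRTI refutation, \cite[Section~4]{BK}
replaces it by an adaptive search through~$G$. The search keeps track
of which pebbled vertices support the sink, and it closes each branch
by decomposing the pebbled subgraph, building dag-like derivations for
the pieces, and converting them to trees. Our new point is that it is
enough to widen the main branch from one node per level to four. The
three extra nodes supply the three derivations of each lemma. Every
branch can then be closed using the induction clauses of at most three
consecutive vertices. With so few vertices, the side literals make all
inferences non-degenerate, whatever the edges of~$G$ are. Thus no
analysis of the graph is needed.

Section~\ref{sec:learning} gives the derivation associated with a
single vertex, and Section~\ref{sec:refutation} assembles the
refutation.

\section{Branching and learning}\label{sec:learning}

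The vertex clauses are always used in the same way. Suppose that for
each $j\in[m]$ we have a derivation of a clause $C_j\lor\negp_{i,j}$,
where $C_j$ involves none of the variables $p_{i,1},\ldots,p_{i,m}$.
To \emph{branch on}~$i$ is to resolve the vertex clause of~$i$ with
these $m$ clauses in turn, each time placing the given derivation on
the right. The $j$-th inference resolves on $p_{i,j}$ and yields
\[
C_1\lor\cdots\lor C_j\lor p_{i,j+1}\lor\cdots\lor p_{i,m},
\]
so the conclusion is $C_1\lor\cdots\lor C_m$. The given derivations
appear from left to right in the order of~$j$. If they are regular and
resolve on none of $p_{i,1},\ldots,p_{i,m}$, then the result is
regular. If they are all single leaves, then the conclusion is
input-derived.

\begin{defi}
A \emph{placement} is a sequence $\sigma=s_1\cdots s_v$ of stones,
with $0\le v\le n$. We think of stone~$s_i$ as lying on vertex~$i$.
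Put
\[
C_\sigma=\negp_{1,s_1}\lor\cdots\lor\negp_{v,s_v}
\qquad\text{and}\qquad
F_i=\{s_{i+1},\ldots,s_v\}\quad\text{for } i\in[v].
\]
As in~\cite{BK}, a vertex $i\in[v]$ is \emph{bypassed} if its stone is
used again later, that is, if $s_i\in F_i$. For a set~$F$ of stones,
$\negr(F)$ denotes the clause $\{\negr_k : k\in F\}$.
\end{defi}

The next lemma shows that the stone on~$i$ is red, assuming that the
stones placed after it are red. It will be important that \emph{every}
literal of $\negr(F_i)$ occurs in the conclusion.

\begin{lem}\label{lem:vertex}
Let $\sigma=s_1\cdots s_v$ be a placement, and let $i\in[v]$ be a
non-bypassed vertex with $i\ge v-2$. There is a regular
derivation~$T_i$ of size $O(m^2)$ whose conclusion has the form
\[
L_{i,s_i}\lor\negr(F_i)\lor E,\qquad\text{where } E\subseteq C_\sigma .
\]
Its leaves are Stone clauses and clauses $L_{w,k}$ with $w>v$. It
resolves only on variables $p_{w,k}$ with $w>v$ and variables $r_k$
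with $k\notin F_i\cup\{s_i\}$.
\end{lem}

\begin{proof}
Write $j=s_i$ and $F=F_i$, so that $j\notin F$. Let $a<b$ be the
predecessors of~$i$. For $w\in\{a,b\}$, put
\[
K_w=\begin{cases}
\{s_w\} & \text{if } w\le v,\\
[m]\setminus\{j\} & \text{if } w>v.
\end{cases}
\]
In the first case $K_w\subseteq F$, since $w>i$. Hence $j\notin K_w$
in both cases. The derivation has three steps.

\emph{Step 1.} For each $k\in K_a$ and $\ell\in K_b$, take the
induction clause~(\ref{eq:ind}). If $k\notin F$, then $a>v$, and we
resolve with $L_{a,k}$ on~$r_k$. If $\ell\notin F\cup\{k\}$, then
$b>v$, and we resolve with $L_{b,\ell}$ on~$r_\ell$. The result is
\[
A_{k,\ell}~=~\negp_{a,k}\lor\negp_{b,\ell}\lor L_{i,j}
\lor\negr(F\cap\{k,\ell\}).
\]

\emph{Step 2.} For each $k\in K_a$, form a clause~$B_k$ as follows. If
$b\le v$, let $B_k=A_{k,s_b}$. Otherwise, obtain $B_k$ by branching
on~$b$, using $A_{k,\ell}$ for each stone $\ell\ne j$ and the leaf
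$L_{b,j}$ for stone~$j$.

\emph{Step 3.} If $a\le v$, end with $B_{s_a}$. Otherwise, branch
on~$a$, using $B_k$ for each stone $k\ne j$ and the leaf $L_{a,j}$ for
stone~$j$.

The leaves $L_{a,j}$ and $L_{b,j}$ pass on only the literal~$r_j$,
which is already in~$L_{i,j}$. So the conclusion is
\[
L_{i,j}\lor\negr\bigl(F\cap(K_a\cup K_b)\bigr)\lor E,
\]
where $E$ consists of the literals $\negp_{w,s_w}$ with $w\in\{a,b\}$
and $w\le v$. We claim that $F\subseteq K_a\cup K_b$. If $b>v$, this
holds because $j\notin F$. If $b\le v$, then $i<a<b\le v\le i+2$, so
$a=i+1$ and $b=v=i+2$, and $F=\{s_a,s_b\}=K_a\cup K_b$.

The three steps resolve on disjoint sets of variables, all of the
permitted kinds, and no step repeats a variable along a path. Each
step has $O(m^2)$ inferences.
\end{proof}

When $i=v$, both $F_i$ and~$E$ are empty. Then $T_v$ has conclusion
$L_{v,j}$, where $j=s_v$, and it depends only on $v$ and~$j$. We
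denote this derivation by~$D_{v,j}$. Let $D'_{v,j}$ be obtained
from~$D_{v,j}$ by deleting Step~1, so that the clauses $A_{k,\ell}$
become leaves. Let $D''_{v,j}$ be obtained by deleting Steps 1 and~2,
so that the clauses $B_k$ become leaves.

\begin{lem}\label{lem:three}
Every $A_{k,\ell}$ is input-derived in~$D_{v,j}$, every $B_k$ is
input-derived in~$D'_{v,j}$, and $L_{v,j}$ is input-derived
in~$D''_{v,j}$.
\end{lem}

\begin{proof}
Each inference of Step~1 has a leaf as a hypothesis. In the other two
cases, the clause is obtained by branching with $m$ leaves.
\end{proof}

\section{The regRTI refutation}\label{sec:refutation}

We now prove Theorem~\ref{thm:main}. Since $N\le m$, there are only
finitely many instances with $m\le4$, and each has a refutation
without lemmas by the completeness of regular tree-like resolution.
If $n=0$, then $N=1$, and it suffices to resolve each $L_{1,j}$ with
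the sink clause for~$j$ and then branch on vertex~$1$. So assume that
$m\ge5$ and $n\ge1$.

We first build a regular derivation of the empty clause in which
clauses $L_{w,k}$ occur as leaves. Then we prune it so that every leaf
is a Stone clause or an input lemma. We write $1^e$ for a sequence of
$e$ copies of stone~$1$.

\begin{defi}
A placement is \emph{inner} if it is empty or has the form $1^{v-1}j$
with $1\le v<n$ and $j\in\{1,2,3,4\}$. The \emph{skeleton} is the tree
whose root is the empty placement, and in which each inner
placement~$\sigma$ has the children $\sigma1,\ldots,\sigma m$, from
left to right. Its other nodes have no children and are called
\emph{terminal}.
\end{defi}

Figure~\ref{fig:skeleton} shows a part of the skeleton. Prefixes of
inner placements are inner, so every inner placement belongs to the
skeleton. There are at most $4n$ inner nodes and at most $4nm$
terminal nodes.

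\begin{figure}[t]
\centering
\begin{tikzpicture}[every node/.style={font=\small}]
\node (root) at (0,0) {$1^{v-1}$};
\node (c1) at (-5.4,1.4) {$1^{v}$};
\node (c2) at (-3,1.4) {$1^{v-1}2$};
\node (c3) at (-0.6,1.4) {$1^{v-1}3$};
\node (c4) at (1.8,1.4) {$1^{v-1}4$};
\node (c5) at (3.7,1.4) {$1^{v-1}5$};
\node at (4.75,1.4) {$\cdots$};
\node (cm) at (5.8,1.4) {$1^{v-1}m$};
\foreach \c in {c1,c2,c3,c4,c5,cm} \draw (root) -- (\c.south);
\draw[dotted,thick] (c1) -- (-5.4,2.5);
\node at (-5.4,2.8) {next segment};
\foreach \c in {c2,c3,c4}
  \foreach \d in {-0.75,-0.25,0.25,0.75}
    \draw (\c.north) -- ++(\d,0.8);
\node at (-3,2.8) {$1^{v-1}2k$};
\node at (-0.6,2.8) {$1^{v-1}3k$};
\node at (1.8,2.8) {$1^{v-1}4k$};
\node at (-3,3.4) {$D_{v+1,k}$};
\node at (-0.6,3.4) {$D'_{v+1,k}$};
\node at (1.8,3.4) {$D''_{v+1,k}$};
\end{tikzpicture}
\caption{A segment of the skeleton, for $1\le v<n$. In the three fans,
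$k$ ranges over~$[m]$. The fans make every $L_{v+1,k}$ available as an
input lemma before the first terminal node of length at most~$v$ is
reached.}
\label{fig:skeleton}
\end{figure}

We attach a derivation~$R_\sigma$ to every node~$\sigma$ of the
skeleton.

\subsection*{The terminal case}

Let $\sigma=s_1\cdots s_v$ be terminal, and let $u$ be the largest
index with $s_u=s_1$. All entries of~$\sigma$ before the last two are
equal to~$1$, so $u\ge v-2$.

\begin{lem}\label{lem:close}
For $\sigma$ and $u$ as above, there is a regular
derivation~$R_\sigma$ of size $O(m^2)$ such that:
\begin{itemize}
\item[\rm(a)] its conclusion is a subclause of~$C_\sigma$, and
contains $\negp_{i,s_i}$ for each non-bypassed vertex~$i$ with
$u\le i\le v$;
\item[\rm(b)] it resolves on no variable $p_{i,k}$ with $i\le v$;
\item[\rm(c)] its leaves are Stone clauses and clauses $L_{w,k}$ with
$w>v$;
\item[\rm(d)] the right subtree of its root is $D_{v,s_v}$.
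\end{itemize}
\end{lem}

\begin{proof}
Neither $u$ nor $v$ is bypassed. List the non-bypassed vertices from
$u$ to~$v$ as $u=i_1<\cdots<i_t=v$, where $1\le t\le3$, and let
$j_1,\ldots,j_t$ be their stones. These stones are distinct, and
$j_1=s_1$. The last occurrence of any stone is at a non-bypassed
vertex, so
\[
F_{i_q}=\{j_{q+1},\ldots,j_t\}\qquad\text{for } q\in[t].
\]
Start from the sink clause $\negp_{1,j_1}\lor\negr_{j_1}$. For
$q=1,\ldots,t$, resolve the current clause on~$r_{j_q}$ with the
conclusion of the derivation~$T_{i_q}$ of Lemma~\ref{lem:vertex},
placing $T_{i_q}$ on the right. For $t=3$, with the literals
of~$C_\sigma$ not shown, this reads:
\begin{prooftree}
\AxiomC{$\negr_{j_1}$}
\AxiomC{$T_{i_1}$}
\noLine
\UnaryInfC{$r_{j_1}\lor\negr_{j_2}\lor\negr_{j_3}$}
\BinaryInfC{$\negr_{j_2}\lor\negr_{j_3}$}
\AxiomC{$T_{i_2}$}
\noLine
\UnaryInfC{$r_{j_2}\lor\negr_{j_3}$}
\BinaryInfC{$\negr_{j_3}$}
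\AxiomC{$T_{i_3}$}
\noLine
\UnaryInfC{$r_{j_3}$}
\BinaryInfC{$\bot$}
\end{prooftree}
By induction on~$q$, the $q$-th inference is a valid resolution
inference, and its result consists of exactly the literals
$\negr_{j_{q+1}},\ldots,\negr_{j_t}$ together with a subclause
of~$C_\sigma$ that contains $\negp_{i_1,j_1},\ldots,\negp_{i_q,j_q}$.
The case $q=t$ gives~(a).

The path from the conclusion of~$T_{i_q}$ to the root resolves on
$r_{j_q},\ldots,r_{j_t}$. By Lemma~\ref{lem:vertex}, $T_{i_q}$ resolves
on none of these variables, so $R_\sigma$ is regular. The same lemma
gives (b), (c) and the size bound. Finally, (d) holds because $i_t=v$.
\end{proof}

\subsection*{The inner case}

If $\sigma$ is an inner node of length~$v$, form $R_\sigma$ by
branching on vertex $v+1$, using the derivations
$R_{\sigma1},\ldots,R_{\sigma m}$. The next lemma shows that this is
possible.

\begin{lem}\label{lem:inner}
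For every node $\sigma=s_1\cdots s_v$ of the skeleton, $R_\sigma$ is a
well-defined regular derivation that resolves on no $p_{i,k}$ with
$i\le v$. Its conclusion is a subclause of~$C_\sigma$, and contains
$\negp_{v,s_v}$ if $v\ge1$.
\end{lem}

\begin{proof}
We use downward induction on~$v$. For terminal nodes, apply
Lemma~\ref{lem:close}. Let $\sigma$ be inner. By the induction
hypothesis, the conclusion of~$R_{\sigma k}$ consists of
$\negp_{v+1,k}$ and a subclause of~$C_\sigma$, and $R_{\sigma k}$ is
regular and resolves on no $p_{i,\ell}$ with $i\le v+1$. So we can
branch on $v+1$. The result is a regular derivation of a subclause
of~$C_\sigma$, and it resolves on no $p_{i,\ell}$ with $i\le v$.

Suppose that $v\ge1$, and consider the child~$\sigma5$. Stone~$5$
occurs in no inner placement. Hence $\sigma5$ is terminal, vertex~$v$
is not bypassed in~$\sigma5$, and the index~$u$ for $\sigma5$ is at
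most~$v$. By Lemma~\ref{lem:close}(a), $\negp_{v,s_v}$ occurs in the
conclusion of~$R_{\sigma5}$, and therefore in that of~$R_\sigma$.
\end{proof}

\subsection*{Completing the proof}

Let $R$ be the derivation attached to the empty placement. By
Lemma~\ref{lem:inner}, it is a regular derivation of the empty clause.
Each inner node contributes $m+1$ clauses and each terminal node
contributes $O(m^2)$, so $R$ has size $O(nm^3)$. The
subderivations~$R_\sigma$ for terminal~$\sigma$ are disjoint, and they
occur from left to right in the lexicographic order of the placements.

For $2\le w\le n$ and $k\in[m]$, the placements
\[
1^{w-2}\,2\,k,\qquad 1^{w-2}\,3\,k,\qquad 1^{w-2}\,4\,k
\]
are terminal nodes, and they occur in this order. By
Lemma~\ref{lem:close}(d), each of them has its own copy of~$D_{w,k}$.
Keep the first copy, prune the second to~$D'_{w,k}$, and prune the
third to~$D''_{w,k}$. Do this for all $w$ and~$k$, and call the
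result~$R^*$. Pruning only replaces subtrees by their conclusions, so
$R^*$ is a regular derivation of the empty clause, no larger than~$R$.

We check that every leaf of~$R^*$ is a Stone clause or an input lemma.
By Lemma~\ref{lem:three}, the new leaves of~$D'_{w,k}$ are
input-derived in the first copy, and the new leaves of~$D''_{w,k}$ are
input-derived in the second. So these are input lemmas.

By Lemma~\ref{lem:close}(c), any other leaf that is not a Stone clause
is a clause $L_{w,k}$ in some~$R_\sigma$, where $\sigma$ is terminal of
length~$v$ and $1\le v<w\le n$. By Lemma~\ref{lem:three}, this clause
is input-derived at the terminal node $\tau=1^{w-2}\,4\,k$. The four
lexicographically first placements of length~$v$ are
$1^{v-1}1,\ldots,1^{v-1}4$. They are inner, because $v<n$, so $\sigma$
comes after all four. But $\tau$ begins with one of them, namely with
$1^v$ if $w>v+1$ and with $1^{v-1}4$ if $w=v+1$. Thus $\tau$ lies to
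the left of~$\sigma$, and the leaf is an input lemma.

Hence $R^*$ is a regRTI refutation of size $O(Nm^3)$, and
Theorem~\ref{thm:main} is proved.\qed

\bigskip

The size bound is tight for $N>1$, because no induction clause can be
dispensed with. Given a clause~(\ref{eq:ind}), choose a directed path
from $i$ to the sink. Put stone~$j$ on the vertices of this path,
stone~$\ell$ on~$b$, and stone~$k$ on all other vertices, and color
every stone except~$j$ red. Then $i$ is the only vertex with a non-red
stone whose predecessors both have red stones, so the given clause is
the only Stone clause that is false. By soundness, every refutation
contains all $nm(m-1)^2$ induction clauses. Counting edges gives
$2n\ge N-1$, so this number is $\Omega(Nm^3)$.

The assumption $m\ge N$ served only to dispose of the case $m\le4$.
The construction itself works for every $m\ge5$, however large $G$ is.
We make no claim that $R^*$ is greedy or unit-propagating in the sense
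of~\cite{BK}, where these properties were also left open.

\end{document}
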